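# Grid Endgames: When and How Fast the Power of Multiple Grids Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-scaled formats divide a group of $g$ values by their largest magnitude and round the results to a small grid. Several recent formats let each group choose among $k$ grids. Egiazarian et al. (2026) proved that, for bounded i.i.d. data, the gain from a second grid tends to zero as $g\to\infty$. Their theorem gives no rate and covers neither Gaussian nor Student-$t$ data.

We give a necessary and sufficient condition for the gain to vanish, for every $k$ and every law of finite variance. When the law has a unique optimal quantizer, the condition is an explicit property of its tail. The condition fails for Student-$t$ data, where each additional grid lowers the limiting error by a positive amount. For light tails, under standard regularity assumptions, we obtain a first-order expansion of the gain, uniformly in $k$. The gain decays like $(\log g)^{-2}$ for Gaussian data and like $1/g$ for uniform data, with explicit constants.

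## 1 Introduction

Low-bit formats for language models store one scale per block and a short grid index per value. Spare bits in the scale can name one of several grids, so that each block uses the grid that fits it best [1–5]. This raises a basic design question: how much is the choice worth, and how does its value depend on the block size?

Egiazarian et al. [1, Theorem 1] gave the first answer. If the entries are i.i.d. and bounded, the best pair of grids is asymptotically no better than the best single grid. Boundedness makes the block maximum converge, so all large blocks look alike after normalization. However, the weight models used in [1], Gaussian and Student-$t$, are unbounded.

In this paper we determine how far their conclusion extends. Blocks differ in two ways: their empirical distributions fluctuate, and so do their maxima. The first effect always disappears. The second may disappear slowly, or not at all.

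**Contributions.** We work in the model of [1], with any number of levels and any number of grids.

1. We characterize the finite-variance laws for which the advantage vanishes (Theorem 1). The answer is the same for every finite $k\ge2$, but changes if each block may use its own grid.
2. For regularly varying tails, we identify the limiting risk of $k$ grids and show that it strictly decreases in $k$ (Theorem 2). The conclusion of [1, Theorem 1] therefore does not extend to Student-$t$ data.
3. We bound the advantage at every block size (Proposition 3), and find its first-order asymptotics for regular light-tailed laws (Theorem 4).
4. We verify the regularity assumptions for log-concave densities and obtain exact rates and constants for standard families (Corollary 5).

## 2 Related Work

**Multi-grid formats.** LO-BCQ [2], IF4 [3] and the PO2 families of [1] select a grid per block, as do the later SH$_q$ [4] and MXpand [5]. To our knowledge, Theorem 1 of [1] is the only previous large-block result on this selection under absmax scaling. We keep its model and its idea of replacing the block loss by a population loss, uniformly over grids.

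**Absmax scaling.** Yoshida [6] observed that the law of the normalized values, and hence the best grid, depends on $g$. BOF4 [7] and Orr et al. [8] design single grids that account for the block maximum. For the maximum itself we use classical extreme-value theory: Gnedenko's limit theorems and stability criterion [9], and convergence of moments [10, 11].

**Empirical and two-stage quantizers.** Without block scaling, fitting a grid to each block is empirical quantizer design. Consistency is due to Pollard [12], and the worst-case $g^{-1/2}$ bias of the training error to Linder [13]. Our local expansion follows Pollard's central limit theorem [14]. Viewing the choice of a codebook as a quantization problem in its own right is an idea of Chou, Effros and Gray [15]. The new element here is the random scale, which changes both the limit and the rate. Our uniqueness argument for log-concave densities adapts those of Fleischer and Kieffer [16, 17] to fixed end levels.

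## 3 PO$k$: The Power of $k$ Grids on Large Blocks

### 3.1 Problem Setup

Let $Z_i=|X_i|$ be i.i.d. copies of $Z$, with $0<\mu_2:=\mathbb EZ^2<\infty$. Write $F$ for the distribution function, $\bar F=1-F$, $x_{\max}=\operatorname{ess\,sup}Z\in(0,\infty]$ and $M_g=\max_{i\le g}Z_i$.

Fix the number $m\ge1$ of free levels; [1] takes $m=6$. A *grid* is a nondecreasing vector $b\in[0,1]^m$, to which the levels $0$ and $1$ are added. Its loss on a block is
$$L_b=\frac1g\sum_{i=1}^g\operatorname{dist}\big(Z_i,\,M_g\{0,b_1,\dots,b_m,1\}\big)^2 .$$
Define the risks and the *advantage* by
$$R_{k,g}=\inf_{b^1,\dots,b^k}\mathbb E\min_{r\le k}L_{b^r},\qquad R_{\infty,g}=\mathbb E\min_bL_b,\qquad \Delta_{k,g}=R_{1,g}-R_{k,g}.$$
Then $0\le\Delta_{2,g}\le\Delta_{3,g}\le\dots\le\Delta_{\infty,g}$. Theorem 1 of [1] states that $\Delta_{2,g}\to0$ if $x_{\max}<\infty$.

A *codebook* is an element of the compact set $\mathcal K$ of nondecreasing vectors in $[0,\infty]^m$; we use the convention $0\cdot\infty=0$. Put
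$$D(c)=\mathbb E\operatorname{dist}\big(Z,\{0,c_1,\dots,c_m,x_{\max}\}\big)^2,\qquad D^\star=\min_{\mathcal K}D,\qquad \mathcal E=D-D^\star,$$
and let $\mathcal O$ be the set of minimizers. For unbounded $Z$, this is a compact subset of $(0,\infty)^m$ (Appendix B.1). Hence
$$\Lambda=\max\{\lambda\ge1:\ c\in\mathcal O\text{ and }\lambda c\in\mathcal O\text{ for some }c\}$$
is finite. It equals $1$ unless two distinct optimal codebooks are exactly proportional.

### 3.2 Theoretical Analysis

Call an interval $(t,2t]$ an *octave*. The following quantity measures whether one grid serves every octave in which the maximum is likely to fall:
$$\omega_g=\inf_{v\in\mathcal K}\ \sup_{t>0}\ \mathbb E\big[\mathcal E(M_gv);\ t<M_g\le2t\big].$$
With $q(t)=\mathbb P(t<Z\le2t)$ and $\lambda>1$, we also consider two tail conditions as $s\to\infty$:
$$(\mathrm R_\lambda)\quad\frac{\bar F(\lambda s)}{\bar F(s)}\to0,\qquad\qquad(\mathrm T_\lambda)\quad\frac{\min\{q(s/2),\ \sup_{t\ge\lambda s}q(t)\}}{\bar F(s)}\to0 .$$
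The first implies the second. Requiring $(\mathrm R_\lambda)$ for all $\lambda>1$ is the classical condition of rapid variation.

**Theorem 1 (When the advantage vanishes).** *If $Z$ is bounded, then $\Delta_{\infty,g}\to0$. If $Z$ is unbounded and $2\le k<\infty$, the following hold.*

*(a) $\Delta_{k,g}\to0$ if and only if $\omega_g\to0$. Also, $\Delta_{\infty,g}\to0$ if and only if $\min_{v\in\mathcal K}\mathbb E\,\mathcal E(M_gv)\to0$.*

*(b) If $(\mathrm T_\lambda)$ holds for all $\lambda>1$, then $\Delta_{k,g}\to0$. Conversely, $\Delta_{k,g}\to0$ implies $(\mathrm T_\lambda)$ for all $\lambda>\Lambda$.*

*(c) If $(\mathrm R_\lambda)$ holds for all $\lambda>1$, then $\Delta_{\infty,g}\to0$. Conversely, $\Delta_{\infty,g}\to0$ implies $(\mathrm R_\lambda)$ for all $\lambda>\Lambda$.*

*In particular, (b) and (c) are equivalences whenever the optimal codebook is unique.*

**Proof sketch.** The loss of a grid $b$ is uniformly close to $D(M_gb)$, so asymptotically only the scale is random. A grid is useful on only a bounded number of octaves of the scale, which bounds the advantage in terms of $\omega_g$. Conversely, a second grid can repair any narrow range of scales on which the first performs badly. Finally, $(\mathrm T_\lambda)$ says that two octaves separated by a factor $\lambda$ cannot both contain $M_g$ with non-negligible probability. Complete proofs of all results are in Appendix B.

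**The heavy-tailed case.** Let $G$ be a standard Gumbel variable, so that $\mathbb P(G\le x)=\exp(-e^{-x})$.

**Theorem 2 (Persistent advantage).** *Suppose that $\bar F(\lambda t)/\bar F(t)\to\lambda^{-\nu}$ as $t\to\infty$ for all $\lambda>0$, where $\nu>2$. This includes Student-$t_\nu$ data. Let $W=e^{G/\nu}$ and*
$$\bar R_k=\min_{c^1,\dots,c^k\in\mathcal K}\mathbb E\min_{r\le k}D(Wc^r),\qquad\bar R_\infty=D^\star .$$
*Then $\sup_{1\le k\le\infty}|R_{k,g}-\bar R_k|\to0$. Moreover, $\bar R_1>\bar R_2>\cdots$ and $\bar R_k\to D^\star$.*

Thus $\Delta_{2,g}$ has a positive limit. Also, $k_g$ grids asymptotically match the per-block optimum exactly when $k_g\to\infty$.

**Irregular tails.** Appendix C gives three examples showing that the distinctions in Theorem 1 are needed.

- Tails that decay arbitrarily fast can have $\limsup\Delta_{2,g}>0$. So no moment condition can replace boundedness in [1].
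- Some laws have $\Delta_{k,g}\to0$ for every finite $k$, but $\Delta_{\infty,g}\not\to0$.
- The threshold $\Lambda$ cannot in general be replaced by $1$.

### 3.3 The Clustering View

We now turn to rates. A first bound separates the two sources of variation between blocks.

**Proposition 3.** *For every $g$,*
$$\Delta_{\infty,g}\le16(m+2)\sqrt{\mathbb EZ^4/g}+\mu_2\inf_{a>0}\mathbb E\min\{1,\,8|\log(M_g/a)|\}.$$
*For each $m\ge2$ there is a bounded law with $\Delta_{2,g}\asymp g^{-1/2}$.*

For regular laws, both fluctuations enter quadratically. We assume the following.

- **(A1)** $Z$ is bounded, or satisfies $(\mathrm R_\lambda)$ for all $\lambda>1$.
- **(A2)** $Z$ has a density $f$ that is continuous on $(0,x_{\max})$. If $x_{\max}=\infty$, then $t^2f(t)\to0$ as $t\to\infty$.
- **(A3)** $\mathcal O=\{c^\star\}$, and $H=\frac12\nabla^2D(c^\star)$ is positive definite.

Set $c_0^\star=0$ and $c^\star_{m+1}=x_{\max}$, and define
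$$t_j=\tfrac12(c_j^\star+c_{j+1}^\star),\quad I_j=(t_{j-1},t_j],\quad p_j=\mathbb P(Z\in I_j),\quad\gamma_j=\tfrac14(c^\star_{j+1}-c_j^\star)f(t_j).$$
Let $w=(0,\dots,0,x_{\max}\gamma_m)\in\mathbb R^m$. If $x_{\max}=\infty$, set $\gamma_m=0$ and $w=0$. The matrix $H$ is tridiagonal, with $H_{jj}=p_j-\gamma_{j-1}-\gamma_j$ and $H_{j,j+1}=-\gamma_j$. Put
$$\Sigma=\operatorname{diag}\big(\mathbb E[(Z-c_j^\star)^2;Z\in I_j]\big)_{j=1}^m,\qquad u=c^\star-H^{-1}w,\qquad\kappa=u^\top Hu .$$
The scale enters through
$$a_g=\mathbb EM_g,\qquad\zeta_g=M_g/a_g-1,\qquad\tau_g^2=1/g+\mathbb E\zeta_g^2 .$$
For a random vector $Y$, let $e_k(Y)=\inf_{y_1,\dots,y_k}\mathbb E\min_r|Y-y_r|^2$ be its $k$-means error, with $e_\infty=0$. Its *clustering gain* is $\Gamma_k(Y)=e_1(Y)-e_k(Y)$.

**Theorem 4 (Exact rate).** *Assume (A1)–(A3). Let $\xi\sim N(0,\Sigma)$ be independent of $M_g$, and set*
$$Y_g=g^{-1/2}H^{-1/2}\xi-\zeta_g\,H^{1/2}u .$$
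*Then*
$$\sup_{2\le k\le\infty}\big|\Delta_{k,g}-\Gamma_k(Y_g)\big|=o(\tau_g^2).$$
*In particular, $\Delta_{\infty,g}=\operatorname{tr}(H^{-1}\Sigma)/g+\kappa\,\mathbb E\zeta_g^2+o(\tau_g^2)$.*

**Proof sketch.** Near the optimum, a grid's loss is a term common to all grids, plus its squared distance from the grid that the block would prefer. In suitable coordinates, the preferred grid is approximately $Y_g$. Its first term comes from sampling, and its second compensates for the scale. Choosing $k$ grids then amounts to choosing $k$ cluster centers for $Y_g$.

## 4 Standard Distribution Families

**Corollary 5.** *Every density that is positive and log-concave on $(0,x_{\max})$ satisfies (A1)–(A3). For such a density and $2\le k\le\infty$, the following hold, and all the limits are positive.*

*(a) If $u\ne0$, in particular if $Z$ is unbounded, then $\Delta_{k,g}\sim\Gamma_k(Y_g)\asymp\tau_g^2$.*

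*(b) If $f(t)\propto e^{-(t/s)^\alpha}$ on $(0,\infty)$, with $s>0$ and $\alpha\ge1$, then*
$$(\alpha\log g)^2\,\Delta_{k,g}\to\kappa\,\Gamma_k(G).$$
*This covers Gaussian data ($\alpha=2$) and Laplace data ($\alpha=1$).*

*(c) If $f(t)=\alpha(1-t)^{\alpha-1}$ on $(0,1)$, with $\alpha\ge1$, then*
$$g^{\min\{1,2/\alpha\}}\Delta_{k,g}\to\begin{cases}\Gamma_k(H^{-1/2}\xi),&\alpha<2,\\ \Gamma_k(H^{-1/2}\xi+e^{-G/2}H^{1/2}u),&\alpha=2,\\ \kappa\,\Gamma_k(e^{-G/\alpha}),&\alpha>2,\end{cases}$$
*where $G$ and $\xi$ are independent.*

*(d) If $Z$ is uniform on $(0,1)$ and $n=m+1$, then*
$$g\Delta_{2,g}\to\frac1{6\pi n^2\sin^2(\pi/2n)},\qquad g\Delta_{\infty,g}\to\frac{n^2-1}{18n^2}.$$

**Case study: four-bit grids.** For $m=6$, the two limits in (d) are about $0.0219$ and exactly $8/147$. On uniform data, one selector bit therefore earns asymptotically about 40% of the largest possible gain. On Gaussian data the corresponding fraction is $6\Gamma_2(G)/\pi^2$, whatever the number of levels.

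## 5 Discussion and Conclusions

The value of extra grids on large blocks depends mainly on how much the scale fluctuates. The advantage is of order $1/g$ for uniform data, of order $(\log g)^{-2}$ for Gaussian data, and of constant order for Student-$t$ data.

In the last case, the unscaled optimal codebook has risk $D^\star$, which is below $\bar R_k$ for every finite $k$. In the i.i.d. model, the selector bits are thus spent on undoing noise introduced by absmax scaling. This suggests comparing extra grids with better scale rules at an equal bit budget.

## A Limitations

Like the theory in [1], our analysis assumes i.i.d. entries of finite variance, sign-symmetric grids and an unrounded scale. When $\Lambda>1$, the exact criterion is Theorem 1(a), which involves the whole law. Apart from the bound in Proposition 3, the results are asymptotic. We do not claim that the limiting constants are accurate at $g=16$.

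## B Complete Proofs

### B.1 Problem Setup

Let $P$ be the law of $Z$ and $P_g$ the empirical measure of the block. For $c\in\mathcal K$ and $y\in[0,\infty]$, put
$$\ell_{c,y}(z)=\operatorname{dist}(z,\{0,c_1,\dots,c_m,y\})^2,\qquad D(c,y)=P\ell_{c,y},\qquad D_g(c,y)=P_g\ell_{c,y}.$$
Then $L_b=D_g(M_gb,M_g)$ and $D(c)=D(c,x_{\max})$. Since $0\le\ell_{c,y}(z)\le z^2$, the function $D$ takes values in $[0,\mu_2]$. By dominated convergence, it is continuous on the compact space $\mathcal K\times[0,\infty]$.

If $Z$ has infinite support, every $c\in\mathcal O$ satisfies $0<c_1<\dots<c_m<x_{\max}$. Otherwise some level is redundant, and moving it to a support point that is not already a level strictly lowers $D$. In this case $\mathcal O$ is therefore a compact subset of $(0,\infty)^m$.

The level $\hat z$ nearest to $z$ satisfies $|z-\hat z|\le z$. The derivative of $\ell_{sc,sy}(z)$ in $\log s$ equals $-2(z-\hat z)\hat z$ except at finitely many points, and so has modulus at most $4z^2$. Hence
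$$|D(sc,sy)-D(c,y)|\le4\mu_2|\log s|\qquad(s>0).\tag{1}$$

Below, $\sup_I$ ranges over intervals. The first lemma is standard.

**Lemma 6.** *For $p\in\{2,4\}$ and $h\in L^p(P)$,*
$$\Big\|\sup_I|(P_g-P)(h1_I)|\Big\|_p\le8g^{-1/2}\|h(Z)\|_p .$$

*Proof.* Symmetrization [18, Lemma 2.3.1] bounds the left side by $2g^{-1}\big\|\sup_I|\sum_i\sigma_ih(Z_i)1_I(Z_i)|\big\|_p$, where the $\sigma_i$ are independent random signs. Condition on the sample and sort it. Each interval sum is then a difference of two partial sums.

By Doob's inequality, the largest absolute partial sum has conditional $L^p$ norm at most $2(\sum_ih(Z_i)^2)^{1/2}$. For $p=4$ this uses $\mathbb E(\sum\sigma_ih_i)^4\le3(\sum h_i^2)^2$ and $\frac43\,3^{1/4}<2$. Finally, $\|(\sum_ih(Z_i)^2)^{1/2}\|_p\le\sqrt g\,\|h(Z)\|_p$. ∎

**Lemma 7.** *Let $S_g=\sup_I|(P_g-P)(z^21_I)|$. Then $\mathbb ES_g\to0$, and*
$$\sup_{c,y}|D_g(c,y)-D(c,y)|\le(m+2)S_g .$$

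*Proof.* Truncation at $t$ and Lemma 6 give $\mathbb ES_g\le8t^2g^{-1/2}+2\mathbb E[Z^2;Z>t]$. Let $g\to\infty$ and then $t\to\infty$.

For the second claim, write $\ell_{c,y}(z)=\int_0^1z^2\,1\{\ell_{c,y}(z)>xz^2\}\,dx$. For $0<x<1$, each nonzero level $a$ excludes the interval $\{z:|z-a|\le\sqrt x\,z\}$ from the set in the indicator. That set is therefore a disjoint union of at most $m+2$ intervals. Apply $P_g-P$ and integrate in $x$. ∎

### B.2 Proof of Proposition 3

Fix $a>0$, and let the grid $b$ minimize $D(ab,a)$. For any grid $b'$, two applications of (1) give
$$D(M_gb,M_g)-D(M_gb',M_g)\le8\mu_2|\log(M_g/a)| .$$
The left side is also at most $\mu_2$. By Lemma 7,
$$\Delta_{\infty,g}\le2(m+2)\mathbb ES_g+\mu_2\,\mathbb E\min\{1,8|\log(M_g/a)|\}.\tag{2}$$
Lemma 6 now gives the stated bound.

For sharpness we use a tie between optimal codebooks, in the spirit of [13]. Let $Z$ be uniform on $\{1,\dots,n\}$, with $n=m+2\ge4$. Then $M_g=n$ except with exponentially small probability, so the bound just proved is $O(g^{-1/2})$.

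Any codebook either rounds one of $1,\dots,n-1$ to an end level, or rounds two of them to the same level. So $D^\star\ge1/(2n)$. Equality is attained by merging $\{1,2\}$, or $\{2,3\}$, at its midpoint and representing the other atoms exactly. Choosing between these two grids gives
$$\Delta_{2,g}\ge\tfrac18\,\mathbb E\big|P_g\{1\}-P_g\{3\}\big|-O\big((1-1/n)^g\big).$$
The right side is of order $g^{-1/2}$ by the central limit theorem. ∎

### B.3 Proof of Theorem 1

For bounded $Z$, apply (2) with $a=x_{\max}$. From now on let $Z$ be unbounded, so that $M_g\to\infty$ almost surely, and fix some $c^\star\in\mathcal O$.

**Reduction to the scale.** Put
$$\rho_{k,g}=\min_{v^1,\dots,v^k\in\mathcal K}\mathbb E\min_r\mathcal E(M_gv^r),\qquad\rho_{\infty,g}=0 .$$
The map $v\mapsto v\wedge1$ sends $\mathcal K$ onto the set of grids. Levels at or above $M_g$ do not affect the error at points $z\le M_g/2$. Hence
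$$\sup_v|L_{v\wedge1}-D(M_gv)|\le(m+2)S_g+\int_{z>M_g/2}z^2\,dP(z),$$
and the right side has expectation $o(1)$. Also, $\min_vD(M_gv)=D^\star$ whenever $M_g>0$. Therefore
$$\sup_{1\le k\le\infty}|R_{k,g}-D^\star-\rho_{k,g}|\to0.\tag{3}$$
This already proves the statement about $\Delta_{\infty,g}$ in (a).

**Part (a), sufficiency.** Fix $\varepsilon>0$. We have $D(c)=\mu_2$ when every coordinate of $c$ is $0$ or $\infty$. By continuity, there is an integer $N$ such that $D(c)\ge\mu_2-\varepsilon$ whenever $c$ has no coordinate in $(2^{-N},2^N]$.

Given $v^1,\dots,v^k$, let $A$ be the set of $y$ for which some $yv^r_j$ lies in $(2^{-N},2^N]$. It is a union of at most $2Nkm$ octaves. For any $v$, the difference $\mathcal E(yv)-\min_r\mathcal E(yv^r)$ is at most $\varepsilon$ for $y\notin A$, and at most $\mathcal E(yv)$ for $y\in A$. Taking expectations and optimizing gives
$$\rho_{1,g}-\rho_{k,g}\le\varepsilon+2Nkm\,\omega_g .$$
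By (3), $\omega_g\to0$ implies $\Delta_{k,g}\to0$.

**Part (a), necessity.** Let $v$ attain $\rho_{1,g}$. Split an octave $(t,2t]$ into the intervals $J_i=(t2^{(i-1)/n},t2^{i/n}]$, $1\le i\le n$. By (1), the vector $v'=c^\star/(t2^{i/n})$ satisfies $\mathcal E(yv')\le3\mu_2/n$ for $y\in J_i$. Using the pair $(v,v')$, we get
$$\rho_{1,g}-\rho_{2,g}\ge\mathbb E\big[\mathcal E(M_gv)-3\mu_2/n;\ M_g\in J_i\big].$$
Sum over $i$ and take the supremum over $t$:
$$\omega_g\le n(\rho_{1,g}-\rho_{2,g})+3\mu_2/n .$$
If $\Delta_{k,g}\to0$, then $\rho_{1,g}-\rho_{2,g}\to0$ by (3). Since $n$ is arbitrary, $\omega_g\to0$.

**Part (b), sufficiency.** Let $\pi_g(t)=\mathbb P(t<M_g\le2t)$ and
$$\delta_g(\lambda)=\sup_{s>0,\ t\ge\lambda s}\min\{\pi_g(s/2),\pi_g(t)\}.$$
We first show that $(\mathrm T_\lambda)$ implies $\delta_g(\lambda)\to0$. Otherwise, along a subsequence, there are $s$ and $t\ge\lambda s$ for which both probabilities are at least a fixed $\delta\in(0,1)$. The union bound gives $q(s/2),q(t)\ge\delta/g$. Also $\delta\le F(s)^g\le e^{-g\bar F(s)}$, so $\bar F(s)\le\log(1/\delta)/g$ and $s\to\infty$. This contradicts $(\mathrm T_\lambda)$.

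Now take $\lambda=2^{1/n}$ and partition $(0,\infty)$ into the cells $(\lambda^i,\lambda^{i+1}]$, $i\in\mathbb Z$. Let cell $i_0$ be the most likely to contain $M_g$. Every cell with $|i-i_0|\ge2$ has probability at most $\delta_g(\lambda)$, because it and cell $i_0$ lie in a pair of octaves admitted by the supremum.

Take $v=c^\star/\lambda^{i_0}$. On the three remaining cells, (1) gives $\mathcal E(M_gv)\le6\mu_2/n$. An octave meets at most $n+1$ cells, so
$$\omega_g\le6\mu_2/n+(n+1)\mu_2\,\delta_g(2^{1/n}).$$
Hence $\omega_g\to0$, and (a) applies.

**Part (b), necessity.** We use the following fact about sequences:
$$y_g'\ge\lambda y_g>0,\quad\mathcal E(y_gv_g)\to0,\quad\mathcal E(y_g'v_g)\to0\quad\Longrightarrow\quad\lambda\le\Lambda.\tag{4}$$
Indeed, along a subsequence $y_gv_g\to c$ and $y_g'v_g\to c'$, with $c,c'\in\mathcal O\subset(0,\infty)^m$. Then $y_g'/y_g\to c_1'/c_1\ge\lambda$ and $c'=(c_1'/c_1)c$.

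Suppose that $\Delta_{k,g}\to0$ and $(\mathrm T_\lambda)$ fails. By (a), $\omega_g\to0$; let $v_g$ attain $\omega_g$ to within $1/g$. There are $\delta>0$ and sequences $s\to\infty$, $t\ge\lambda s$ with $q(s/2),q(t)\ge\delta\bar F(s)$. Take $g=\lceil1/\bar F(s)\rceil$. For $x\in\{s/2,t\}$,
$$\pi_g(x)=F(2x)^g\Big[1-\Big(1-\frac{q(x)}{F(2x)}\Big)^g\Big]\ge F(s)^g(1-e^{-\delta})\to\frac{1-e^{-\delta}}e .$$
Both octaves thus have probability bounded away from zero. So there are $y_g\in(s/2,s]$ and $y_g'\in(t,2t]$ satisfying the hypotheses of (4), and $\lambda\le\Lambda$.

**Part (c).** Let $d_g=\inf\{t:\bar F(t)\le1/g\}$. If $(\mathrm R_\lambda)$ holds for all $\lambda>1$, then
$$g\bar F(\lambda d_g)\le\frac{\bar F(\lambda d_g)}{\bar F(d_g)}\to0,\qquad g\bar F(d_g/\lambda)\ge\frac{\bar F(d_g/\lambda)}{\bar F(d_g/\sqrt\lambda)}\to\infty .$$
Thus $M_g/d_g\to1$ in probability, as in [9], and (2) gives $\Delta_{\infty,g}\to0$.

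Conversely, let $\Delta_{\infty,g}\to0$. By (a), $\mathbb E\,\mathcal E(M_gv_g)\to0$ for some $v_g$. If $(\mathrm R_\lambda)$ fails, there are $\delta>0$ and $s\to\infty$ with $\bar F(\lambda s)\ge\delta\bar F(s)$. For $g=\lceil1/\bar F(s)\rceil$ we have $\mathbb P(0<M_g\le s)\to1/e$ and $\mathbb P(M_g>\lambda s)\ge1-e^{-\delta}$. Again (4) gives $\lambda\le\Lambda$. ∎

### B.4 Proof of Theorem 2

By Gnedenko's theorem [9], regular variation of $\bar F$ with index $-\nu$ implies $M_g/d_g\to W$ in distribution. Couple these variables so that the convergence is almost sure. Substituting $c^r=d_gv^r$ and using (1), we get for every $k$
$$|D^\star+\rho_{k,g}-\bar R_k|\le\mu_2\,\mathbb E\min\Big\{1,\,4\Big|\log\frac{M_g}{d_gW}\Big|\Big\}\to0 .$$
With (3), this proves the uniform convergence.

Let $c^1,\dots,c^k$ attain $\bar R_k$. Since $\mathcal O$ is compact in $(0,\infty)^m$, each set $\{x>0:xc^r\in\mathcal O\}$ is bounded. Choose $x_0$ outside their union, and add the codebook $c^{k+1}=c^\star/x_0$. By continuity, $D(xc^{k+1})<\min_{r\le k}D(xc^r)$ on a neighborhood of $x_0$. Since $W$ has a positive density on $(0,\infty)$, it follows that $\bar R_{k+1}<\bar R_k$.

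Finally, take $c^r=c^\star/x_r$ for a dense sequence $(x_r)$ in $(0,\infty)$. Dominated convergence gives $\bar R_k\to D^\star$. ∎

### B.5 Proof of Theorem 4

We first show that large relative deviations of the maximum are negligible at the scale $\tau_g^2$. No extreme-value limit is assumed.

**Lemma 8.** *Under (A1) and (A2), all moments of $Z$ are finite, $a_g\to x_{\max}$ and $\tau_g\to0$. For each $\delta\in(0,1/2)$,*
$$\mathbb E[\zeta_g^2;\,|\zeta_g|>\delta]=o(\tau_g^2).$$

*Proof.* If $Z$ is bounded, then $M_g\to x_{\max}$ boundedly. For large $g$ we have $\mathbb P(|\zeta_g|>\delta)\le F((1-\delta)x_{\max})^g=o(1/g)$, which suffices.

Let $Z$ be unbounded. Condition $(\mathrm R_2)$ makes all moments finite. Put $\Phi=-\log F\sim\bar F$, so that $\mathbb P(M_g\le t)=e^{-g\Phi(t)}$. Let $y_g$ be a median of $M_g$, so that $g\Phi(y_g)=\log2$. For fixed $\lambda>1$,
$$\eta_g:=\sup_{s\ge y_g/(2\lambda)}\Phi(\lambda s)/\Phi(s)\to0 .$$
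For $t\ge y_g$ and $i\ge1$, we have $\mathbb P(M_g>\lambda^it)\le\eta_g^i\,g\Phi(t)\le2\eta_g^i\,\mathbb P(M_g>t)$. Summing over $i$ gives, uniformly in such $t$,
$$\mathbb E[(M_g/t)^2;M_g>\lambda t]\le2\,\mathbb P(M_g>t)\sum_{i\ge1}\lambda^{2i+2}\eta_g^i=o(1)\,\mathbb P(M_g>t).\tag{5}$$
For $y_g/2\le t\le y_g$ and large $g$,
$$\mathbb P(M_g\le t/\lambda)\le\mathbb P(M_g\le t)^{1/\eta_g}\le2^{1-1/\eta_g}\,\mathbb P(M_g\le t).\tag{6}$$

Taking $t=y_g$, with $\lambda$ arbitrary, shows that $M_g/y_g\to1$ in $L^2$. Hence $a_g\sim y_g\to\infty$ and $\tau_g\to0$.

Now apply (5) with $t=(1+\delta/2)a_g$ and $\lambda=\frac{1+\delta}{1+\delta/2}$. Apply (6) with $t=(1-\delta/2)a_g$ and $\lambda=\frac{1-\delta/2}{1-\delta}$. Since $\zeta_g\ge-1$, we obtain
$$\mathbb E[\zeta_g^2;|\zeta_g|>\delta]\le o(1)\,\mathbb P(|\zeta_g|\ge\delta/2).$$
Chebyshev's inequality completes the proof. ∎

We now prove the theorem. Write $M=M_g$, $\zeta=\zeta_g$ and $|x|_H^2=x^\top Hx$. Fix a small $\varepsilon>0$. Constants $C$ depend only on $P$ and $m$. The $o(\cdot)$ terms may depend on $\varepsilon$, but never on $k$.

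**Step 1: local expansion.** Let $c_g$ minimize $D(\cdot,a_g)$. By continuity and (A3), $c_g\to c^\star$.

For $(c,y)$ near $(c^\star,x_{\max})$, define midpoints $t_j(c,y)$ and cells $I_j(c,y)$ as in Section 3.3, with top level $y$. Set
$$\phi_{c,y}(z)=\big((z-c_j)1_{I_j(c,y)}(z)\big)_{j=1}^m,\qquad\Psi(c,y)=P\phi_{c,y}.$$
Along a line segment of such codebooks, a given $z$ changes cell only finitely often. Hence, for every $z$,
$$\ell_{c+\theta,y}(z)-\ell_{c,y}(z)=-2\int_0^1\langle\theta,\phi_{c+s\theta,y}(z)\rangle\,ds.\tag{7}$$
In particular $\nabla_cD=-2\Psi$. So $\Psi(c_g,a_g)=0$ for large $g$, and $\phi^\star:=\phi_{c^\star,x_{\max}}$ has mean zero. Its covariance is $\Sigma$, and $|\phi^\star(z)|\le z$. Put $\xi_g=\sqrt g\,P_g\phi^\star$.

By (A2), $\Psi$ is continuously differentiable for finite $y$. As $(c,y)\to(c^\star,x_{\max})$, direct differentiation gives
$$\partial_c\Psi\to-H,\qquad y\,\partial_y\Psi=\Big(0,\dots,0,\tfrac14y(y-c_m)f\big(\tfrac{c_m+y}2\big)\Big)\to w .$$
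In the unbounded case, these limits use $t^2f(t)\to0$. Consider the convex set
$$\mathcal N=\{(c,y):\ |c-c_g|\le\delta,\ |y/a_g-1|\le\delta,\ y\le x_{\max}\}.$$
For small enough $\delta\in(0,\varepsilon)$ and large $g$, whenever $(c_g+\theta,M)\in\mathcal N$ we have
$$|\Psi(c_g+\theta,M)+H\theta-\zeta w|\le\varepsilon(|\theta|+|\zeta|).\tag{8}$$

Next let $N_g=\sup_{\mathcal N}|(P_g-P)(\phi_{c,y}-\phi^\star)|$. Coordinate $j$ of $\phi_{c,y}-\phi^\star$ equals
$$(c_j^\star-c_j)1_{I_j(c,y)}+(z-c_j^\star)(1_{I_j(c,y)}-1_{I_j}).$$
Let $U$ be the set of points lying between $t_i$ and $t_i(c,y)$ for some $i$ and some $(c,y)\in\mathcal N$. The difference of indicators above is a signed sum of the indicators of two intervals contained in $U$. Lemma 6 therefore gives
$$\sqrt g\,\|N_g\|_2\le C\big(\delta+|c_g-c^\star|+\|(1+Z)1_U(Z)\|_2\big).$$
The right side tends to zero as $g\to\infty$ and then $\delta\to0$. Shrinking $\delta$, we may assume that $\mathbb EN_g^2\le\varepsilon^2/g$ for large $g$.

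Set $T=H^{-1}(g^{-1/2}\xi_g+\zeta w)$ and $K=D_g(c_g,M)-|T|_H^2$. Apply $P_g$ to (7) and use (8). Whenever $(c_g+\theta,M)\in\mathcal N$, this gives
$$\big|D_g(c_g+\theta,M)-K-|\theta-T|_H^2\big|\le2|\theta|\big(\varepsilon|\theta|+\varepsilon|\zeta|+N_g\big).\tag{9}$$

**Step 2: from codebooks to grids.** Parametrize a grid by $\beta=a_gb-c_g$, and call $\beta$ *near* if $|\beta|\le\delta/2$. For small $\delta$ and large $g$, every near vector comes from a grid. The corresponding displacement of the codebook is
$$\theta=Mb-c_g=\beta+\zeta c^\star+\zeta(c_g-c^\star+\beta).$$
Define
$$\hat Y=T-\zeta c^\star=g^{-1/2}H^{-1}\xi_g-\zeta u,\qquad\Omega=\big\{\max(|\zeta|,\,S_g,\,g^{-1/2}|\xi_g|)\le\delta'\big\}.$$
If $\delta'>0$ is small enough in terms of $\delta$, and $g$ is large, the following hold on $\Omega$.

1. Every near grid has $(Mb,M)\in\mathcal N$ and $|(\theta-T)-(\beta-\hat Y)|\le\varepsilon|\zeta|$.
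2. Every grid that is not near has loss at least that of the grid $\beta=0$.
3. Every $\beta\in\mathbb R^m$ that is not near has $|\beta-\hat Y|_H\ge|\hat Y|_H$.

Claim 1 follows from the formula for $\theta$, and claim 3 from $|\hat Y|\le C\delta'$.

For claim 2, let $\eta=\inf\{\mathcal E(c):|c-c^\star|\ge\delta/4\}$, which is positive by compactness and (A3). We have
$$Mb-c^\star=(1+\zeta)\beta+[(1+\zeta)c_g-c^\star],$$
and the bracket can be made arbitrarily small on $\Omega$. So $\mathcal E(Mb)\ge\eta$ for grids that are not near, while $\mathcal E(Mb)\le\eta/3$ for $\beta=0$. By Lemma 7 and uniform continuity of $D$, we can also ensure that $\sup_c|D_g(c,M)-D(c)|\le\eta/3$ on $\Omega$. This proves claim 2.

Claim 1 gives $|\theta|\le C(|\beta-\hat Y|_H+|\zeta|+g^{-1/2}|\xi_g|)$. Insert this in (9), using $2|\theta|N_g\le\varepsilon|\theta|^2+N_g^2/\varepsilon$. On $\Omega$, simultaneously for all near grids,
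$$\big|L_b-K-|\beta-\hat Y|_H^2\big|\le C\varepsilon|\beta-\hat Y|_H^2+Q,\tag{10}$$
where $Q=C\varepsilon(\zeta^2+|\xi_g|^2/g)+N_g^2/\varepsilon$ satisfies $\mathbb EQ\le C\varepsilon\tau_g^2$.

**Step 3: taking expectations.** By Lemma 6, both $S_g$ and $g^{-1/2}|\xi_g|$ have fourth moment $O(g^{-2})$. With Lemma 8, this gives $\mathbb P(\Omega^c)=o(\tau_g^2)$. It follows that
$$\mathbb E[1+S_g+|\hat Y|^2;\Omega^c]\le C\big(\mathbb P(\Omega^c)+\mathbb ES_g^4+g^{-2}\mathbb E|\xi_g|^4+\mathbb E[\zeta^2;|\zeta|>\delta']\big)=o(\tau_g^2).$$

We always have $0\le L_b\le\mu_2+S_g$, and $|\beta-\hat Y|_H^2\le C(1+|\hat Y|^2)$ for near $\beta$. On $\Omega$, claims 2 and 3 allow us to replace any $\beta$ that is not near by $0$. Consequently, both $R_{k,g}$ and $e_k(H^{1/2}\hat Y)$ change by $o(\tau_g^2)$ if we restrict the expectation to $\Omega$ and the candidates to near vectors. For $k=\infty$, the minimum is then over all near vectors.

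Since $e_k(H^{1/2}\hat Y)\le\mathbb E|\hat Y|_H^2\le C\tau_g^2$, inequality (10) yields
$$\sup_{1\le k\le\infty}\big|R_{k,g}-\mathbb E[K;\Omega]-e_k(H^{1/2}\hat Y)\big|\le C\varepsilon\tau_g^2+o(\tau_g^2).$$
The term $\mathbb E[K;\Omega]$ cancels in $R_{1,g}-R_{k,g}$, and $\hat Y$ does not depend on $\varepsilon$. As $\varepsilon$ is arbitrary,
$$\sup_k\big|\Delta_{k,g}-\Gamma_k(H^{1/2}\hat Y)\big|=o(\tau_g^2).\tag{11}$$

**Step 4: decoupling the sum from the maximum.** Draw $M$ first, and then draw $Z_1',\dots,Z_{g-1}'$ from $P$, independently of each other and of $M$. Replace each $Z_i'>M$ by a fresh sample from $P$ conditioned on $[0,M]$. Since $F$ is continuous, the resulting values together with $M$ are distributed as a block, up to order.

Let $J$ be the number of replacements and $M'=\max_iZ_i'$. View $M$ as the maximum of $g$ further samples. Then $J\ge j$ means that the top $j$ of all $2g-1$ samples are primed, so $\mathbb P(J\ge j)\le2^{-j}$. Also, $\|M\|_4$ and $\|M'\|_4$ are at most $(g\mathbb EZ^4)^{1/4}$.

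The vector $\xi_g'=g^{-1/2}\sum_{i<g}\phi^\star(Z_i')$ is independent of $M$. Since $|\phi^\star(z)|\le z$,
$$\|\xi_g-\xi_g'\|_2\le g^{-1/2}\|M+2JM'\|_2=O(g^{-1/4}).$$
By the central limit theorem and convergence of second moments, $\xi_g'$ converges to $N(0,\Sigma)$ in the quadratic Wasserstein distance. Using only $\xi_g'$ and independent randomness, we can therefore construct $\xi\sim N(0,\Sigma)$ with $\|\xi_g'-\xi\|_2=o(1)$. This $\xi$ is independent of $M$, and $\|H^{1/2}\hat Y-Y_g\|_2=o(g^{-1/2})$.

By the triangle inequality, for every $k$ and all random vectors $Y,Y'$,
$$\big|\sqrt{e_k(Y)}-\sqrt{e_k(Y')}\big|\le\|Y-Y'\|_2 .\tag{12}$$
Both $H^{1/2}\hat Y$ and $Y_g$ have $L^2$ norm $O(\tau_g)$. Replacing the first by the second in (11) therefore costs $o(\tau_g^2)$, uniformly in $k$. The formula for $k=\infty$ follows from $\Gamma_\infty(Y_g)=\mathbb E|Y_g|^2$. ∎

### B.6 Proof of Corollary 5

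**The assumptions.** A log-concave density is continuous inside its support and decays exponentially, which gives (A2). The function $\bar F$ is also log-concave, with $\bar F(0)=1$. So $\bar F(\lambda t)\le\bar F(t)^\lambda$ for $\lambda>1$, which gives (A1).

For (A3), let $\chi(s,t)=\mathbb E[Z\mid s<Z\le t]$. For $h>0$, the ratio $f(z+h)/f(z)$ is nonincreasing on $(0,x_{\max})$. Comparing likelihood ratios gives
$$\chi(s+h,t+h)\le\chi(s,t)+h\qquad(0<s<t\le\infty,\ s+h<x_{\max}).\tag{13}$$
Every minimizer of $D$ has each free level at the mean of its cell.

Suppose that $c$ and $c'$ are distinct minimizers, with midpoints $t_i$ and $t_i'$. Label them so that $h=\max_j(c_j'-c_j)>0$, and take the smallest $j$ attaining this maximum. Then $t_{j-1}'<t_{j-1}+h<c_j'$ and $t_j'\le t_j+h$. Since $f>0$,
$$c_j'=\chi(t'_{j-1},t_j')<\chi(t_{j-1}+h,t_j+h)\le c_j+h,$$
a contradiction. So the minimizer is unique.

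Differentiating (13) at $h=0$ on the cell $I_j$ gives $2\gamma_{j-1}+2\gamma_j\le p_j$. With $\theta_0=\theta_{m+1}=0$,
$$\theta^\top H\theta=\sum_{j=1}^m(p_j-2\gamma_{j-1}-2\gamma_j)\theta_j^2+\sum_{j=0}^m\gamma_j(\theta_{j+1}-\theta_j)^2 .$$
This is positive for $\theta\ne0$, because $\gamma_0,\dots,\gamma_{m-1}>0$.

**Part (a).** For unbounded $Z$ we have $u=c^\star\ne0$. Given $u\ne0$, let $\hat u$ be the unit vector along $H^{1/2}u$, and let $h=\mathbb E|\langle\hat u,Y_g\rangle|$. The centers $\pm h\hat u$ show that $\Gamma_2(Y_g)\ge h^2$.

The two terms of $Y_g$ are independent and centered, and $\Sigma$ is positive definite. By Jensen's inequality, $h$ is at least a constant times $\max\{g^{-1/2},\mathbb E|\zeta_g|\}$. The density $gF^{g-1}f$ of $M_g$ is log-concave. For log-concave variables, the $L^2$ norm is at most a universal constant times the $L^1$ norm [19]. Hence $\Gamma_2(Y_g)\asymp\Gamma_\infty(Y_g)\asymp\tau_g^2$, and Theorem 4 applies.

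**Part (b).** This density satisfies the von Mises condition, with $\bar F(t)/f(t)\sim s^\alpha t^{1-\alpha}/\alpha$, and $(d_g/s)^\alpha\sim\log g$. So $\alpha\log g\,(M_g/d_g-1)\to G$ in distribution [11, Chapter 1]. For nonnegative variables in the Gumbel domain of attraction, the moments of the normalized maxima converge as well [10; 11, Proposition 2.1].

Thus $\alpha\log g\;\zeta_g\to G-\mathbb EG$ in the quadratic Wasserstein distance, and the Gaussian term of $Y_g$ is negligible. Apply Theorem 4 and (12). We use here that $\Gamma_k$ is translation invariant and that $\Gamma_k(Gx)=|x|^2\Gamma_k(G)$ for a fixed vector $x$.

**Part (c).** For $x\ge0$,
$$\mathbb P\big(g^{1/\alpha}(1-M_g)>x\big)=(1-x^\alpha/g)_+^g .$$
This is bounded by $e^{-x^\alpha}$ and converges to it. Hence $-g^{1/\alpha}\zeta_g\to e^{-G/\alpha}-\mathbb Ee^{-G/\alpha}$ in the quadratic Wasserstein distance. Theorem 4 and (12) give the three limits.

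It remains to check that $\kappa>0$ when $\alpha>2$. The function $h(z)=-zf'(z)/f(z)=(\alpha-1)z/(1-z)$ is strictly increasing. Since $c_j^\star$ is the mean of $I_j$,
$$(Hu)_j=p_jc_j^\star-\Big[(z-c_j^\star)zf(z)\Big]_{t_{j-1}}^{t_j}=\int_{I_j}(z-c_j^\star)\big(h(z)-h(c_j^\star)\big)f(z)\,dz>0 .$$
So $u\ne0$.

**Part (d).** Here $c_j^\star=j/n$, $\Sigma=I/(12n^3)$ and $H=A/(4n)$, where $A$ is the $m\times m$ tridiagonal matrix with entries $(-1,2,-1)$. Thus $H^{-1/2}\xi$ has covariance $A^{-1}/(3n^2)$. The smallest eigenvalue of $A$ is $4\sin^2(\pi/2n)$, and $\operatorname{tr}A^{-1}=(n^2-1)/6$. For a Gaussian vector, $\Gamma_2$ equals $2/\pi$ times the largest eigenvalue of the covariance [20], and $\Gamma_\infty$ equals its trace. Apply (c) with $\alpha=1$. ∎

## C Irregular Tails

**Fast decay does not suffice.** Let $\mathbb P(Z=n!)=p_n>0$, where $p_{n+1}/p_n\to0$ and the variance is finite. The weights may decay as fast as we like. For $s=n!$ and $t=(n+1)!/2$, we have $q(s/2)=p_n$ and $q(t)=p_{n+1}\sim\bar F(s)$. So $(\mathrm T_\lambda)$ fails for every $\lambda$, and Theorem 1(b) gives $\limsup\Delta_{2,g}>0$.

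**Finite and unlimited choice differ.** Let $x_1=1$ and $x_{n+1}=e^{n^2}x_n$. Choose $h_1=1$ and $0<h_{n+1}\le e^{-n}h_n$, with $\sum_nh_nx_{n+1}^2<\infty$. Then
$$\bar F(t)=h_n(t/x_n)^{-1/n}\qquad(x_n\le t<x_{n+1})$$
defines a law of finite variance. Every $(\mathrm R_\lambda)$ fails along $s=x_n$.

To check $(\mathrm T_\lambda)$, let $s\in[x_n,x_{n+1})$ and $t\ge s$. There are three cases.

- If $s\ge2x_n$, then $q(s/2)=(2^{1/n}-1)\bar F(s)$.
- If $s<2x_n$ and $2t<x_{n+1}$, then $q(t)\le(1-2^{-1/n})\bar F(s)$.
- If $s<2x_n$ and $2t\ge x_{n+1}$, then $q(t)\le\bar F(x_{n+1}/2)\le4e^{-n}\bar F(s)$.

So every $(\mathrm T_\lambda)$ holds. By Theorem 1, $\Delta_{k,g}\to0$ for all finite $k$, while $\limsup\Delta_{\infty,g}>0$.

**The threshold $\Lambda$ is needed.** We use the tail $t^{-2}$, whose special role in $k$-means also appears in [21]. Take $m=1$ and $\mathbb P(Z_0>t)=t^{-2}$ for $t\ge1$. For $n\ge2$, let $A_n$ be the event that $Z_0\in(2^n,2^{n+1}]$ and an independent coin with success probability $1/n!$ succeeds. Define
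$$Z=\mathbb E[Z_0\mid Z_0\wedge4,\,1_{A_2},1_{A_3},\dots].$$
Then $Z=x_n:=2^{n+2}/3$ on $A_n$, and $Z$ is bounded elsewhere. So its variance is finite. By Jensen's inequality, for finite $c$,
$$\mu_2-D(c)=2c\,\mathbb E(Z-c/2)_+\le2c\,\mathbb E(Z_0-c/2)_+\le4 .$$
Both inequalities are equalities for $2\le c\le8$, since $(z-c/2)_+$ is then affine on $z\ge4$. Thus $[2,8]\subseteq\mathcal O$.

Choose $n=n(g)$ with $\bar F(x_n)\le1/g<\bar F(x_{n-1})$. Since $\bar F(x_{n+1})/\bar F(x_n)\to0$, we have $M_g\in\{x_{n-1},x_n,x_{n+1}\}$ with probability tending to one. On this event, $v_g=2/x_{n-1}$ gives $M_gv_g\in\{2,4,8\}\subset\mathcal O$. Hence $\Delta_{\infty,g}\to0$ by Theorem 1(a). Yet $(\mathrm T_{3/2})$, and therefore $(\mathrm R_{3/2})$, fails along $s=x_n$ and $t=3x_n/2$.
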